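# One Round of Weighted ABC Is Minimax Rate-Optimal for Posterior Expectations over Convex Classes of Simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential likelihood-free methods use earlier simulations to decide where to simulate next. We determine what this feedback is worth in the worst case. Suppose that the simulator lies in a convex, totally bounded class, and that the target is one posterior expectation at the observed data. We show that a clipped ratio of two weighted sums, computed from a single i.i.d. batch, attains the minimax error of all sequential methods up to a universal constant. The weights may be signed. The constant does not depend on the dimensions, the prior or the size of the evidence, and the minimax error is given by a two-point modulus. For $k$ expectations over a union of $M$ such classes, at errors equal up to a universal factor, feedback saves at most a factor $O(kM^2\log(2kM))$ in simulations. This is sharp up to logarithms. For convex classes of finite-precision simulators, independent runs remain rate-optimal for one expectation even against methods that reuse seeds or pause and resume runs.

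## 1 Introduction

Many scientific models exist only as programs that turn a parameter $\theta$ into random data $\mathbf x$. Approximate Bayesian Computation (ABC) and related methods call such a program to learn about the posterior $f(\theta|\mathbf x_o)$ at the observed data. When calls are expensive, it is common to proceed in rounds and let each round steer the next (Sisson et al., 2007; Papamakarios and Murray, 2016).

Izbicki, Lee and Pospisil (2019) argue that careful post-processing of one ABC sample can take the place of further rounds. They compare posterior estimates through a surrogate loss computed on that sample, and they suggest that weighting the loss might improve it. Their proposal raises three questions:

(i) How accurately can any method estimate a posterior expectation from $N$ simulations, and can one weighted batch do as well?

(ii) Is a weighted surrogate loss the best way to compare two posterior estimates?

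(iii) When feedback between simulations does help, how much can it save?

**Existing Methodology.** Rates are known for particular estimators under smoothness assumptions (Blum, 2010; Biau et al., 2015; Frazier et al., 2024). Bertin et al. (2016) give minimax rates at a point for an i.i.d. sample. Fearnhead and Prangle (2012) and Forrow and Baker (2021) optimize the proposal within given families of estimators. None of these results compares one batch with all sequential strategies over a general class.

The closest theory concerns *linear* functionals on convex classes. Donoho and Liu (1991) showed that a modulus of continuity determines the minimax rate, and Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) showed that sample averages attain it. For a fixed sampling scheme, Juditsky and Nemirovski (2020) treat ratios, and unions of convex sets, by bisection and up to logarithmic factors. Choosing an experiment by a minimax argument goes back to Chernoff (1959). Interaction is known to be unnecessary for locally private estimation of linear functionals (Rohde and Steinberger, 2020) and for asymptotic discrimination between convex sets of classical channels (Bergh et al., 2023).

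A posterior expectation is a *ratio*, and its denominator, the evidence, may range over many orders of magnitude. The linear theory finds one good design by averaging hard pairs of models. For ratios this step fails because of Simpson's paradox: averaging pairs can cancel the difference between their posterior expectations.

In this paper we make use of that obstacle. If some method is accurate, then the pairs of simulators that it cannot distinguish must be nearly free of Simpson's paradox. We show that this forces the problem to be nearly linear (Lemma 4). The classical duality arguments then apply, with no assumption on the size of the evidence and no logarithmic loss. To our knowledge, this reduction and Theorems 1–4 are new.

Section 2 answers questions (i)–(iii), and Section 3 gives examples. Section 4 allows seed reuse and interrupted runs. All proofs are in the Appendix.

## 2 Methods

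### 2.1 Estimating a Posterior Expectation via Weighted ABC

Fix a prior $\pi$ on $\Theta$, an observation $\mathbf x_o\in\mathcal X$ and a function $g(\theta)$. A *simulator* $P$ is a likelihood $f_P(\mathbf x|\theta)$, and $P_\theta$ is the law of its output at $\theta$. We know only that $P$ lies in a class $\mathcal C$. On this class we assume that

$$Z(P)=\int f_P(\mathbf x_o|\theta)\,\pi(d\theta),\qquad A(P)=\int g(\theta)f_P(\mathbf x_o|\theta)\,\pi(d\theta)$$

are finite and that $Z(P)>0$. The target is the posterior expectation $T(P)=A(P)/Z(P)$. The class is *convex* if it is closed under mixtures $(1-\lambda)f_P+\lambda f_Q$. Our upper bounds use only that $A$ and $Z$ are affine in $P$.

**Assumption 1.** $\mathcal C$ is totally bounded for the distance $\sup_\theta \mathrm{TV}(P_\theta,Q_\theta)$.

This holds for every class when $\Theta$ and $\mathcal X$ are finite, as they are for a program with fixed-length inputs and outputs. It also holds for bounded Hölder classes on cubes. No covering number enters our bounds.

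A *sequential procedure* makes $N$ calls. It chooses $\theta_t$ using $\mathbf x_o$, all earlier calls and private randomness, and receives a fresh draw $\mathbf X_t\sim P_{\theta_t}$. Its final estimate $\widehat T$ is arbitrary. The minimax error is

$$R_N=\inf_{\text{sequential procedures}}\ \sup_{P\in\mathcal C}\ \big(\mathbb E_P(\widehat T-T(P))^2\big)^{1/2}.$$

A *one-round procedure* chooses all its parameter values before seeing any output. We are interested in a very simple one.

> **Algorithm 1: Weighted ABC**
>
> **Input:** proposal $\nu$, real functions $a(\theta,\mathbf x)$ and $b(\theta,\mathbf x)$, closed interval $I$.
>
> 1. Draw $\theta_i\sim\nu$ and $\mathbf X_i\sim P_{\theta_i}$, independently for $i=1,\dots,N$.
> 2. Set $\widehat A=N^{-1}\sum_i a(\theta_i,\mathbf X_i)$ and $\widehat Z=N^{-1}\sum_i b(\theta_i,\mathbf X_i)$.
> 3. Return the point $\widehat T$ of $I$ nearest to $\widehat A/\widehat Z$ (any point of $I$ if $\widehat Z=0$).

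Rejection ABC is the case in which $\nu=\pi$, $b$ is the indicator of acceptance and $a=gb$. We allow signed weights, and we do not require $a=gb$.

Let $\Delta(p,q)=\int (p-q)^2/(p+q)$ be the triangular discrimination. Define

$$\Delta_\infty(P,Q)=\sup_\theta\Delta(P_\theta,Q_\theta),\qquad \omega(t)=\sup\{|T(P)-T(Q)|:\ P,Q\in\mathcal C,\ \Delta_\infty(P,Q)\le t\}.$$

**Theorem 1.** *Let $\mathcal C$ be convex and satisfy Assumption 1. For every $N\ge1$ there are inputs for Algorithm 1 such that*

$$\tfrac14\,\omega(1/N)\ \le\ R_N\ \le\ \sup_{P\in\mathcal C}\big(\mathbb E_P(\widehat T-T(P))^2\big)^{1/2}\ \le\ 336\,\omega(1/N).$$

The inputs depend on $\mathcal C$, $\pi$, $g$, $\mathbf x_o$ and $N$, but not on any simulation. So aiming the proposal at the observed data may matter, but revising it as results arrive improves the worst-case error by at most a constant factor. The same is true of replacing the two sums by an arbitrary learning algorithm.

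One might expect a posterior expectation to be easier to estimate than the evidence. On a convex class it is not. Write $D=\sup_{\mathcal C}T-\inf_{\mathcal C}T$, so that $D/2$ is the minimax error without any simulation.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $R_N<D/160$. Then the inputs in Theorem 1 can be chosen so that, in addition,*

$$\sup_{P\in\mathcal C}\Big(\mathbb E_P\big(\widehat Z/Z(P)-1\big)^2\Big)^{1/2}\le 640\,R_N/D .$$

### 2.2 Method Selection: Comparing Two Estimates of the Posterior

Let $\widehat f_1,\widehat f_2$ be fixed estimates of a square-integrable posterior density $f(\theta|\mathbf x_o)$. The difference between their integrated squared errors is $T(P)$ with

$$g(\theta)=\int\widehat f_1^{\,2}-\int\widehat f_2^{\,2}-2\widehat f_1(\theta)+2\widehat f_2(\theta).$$

Theorem 1 therefore gives a rate-optimal weighted estimate of the true loss difference.

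To select a method we need only the sign of this difference. The surrogate-loss rule of Izbicki et al. uses the sign of a sum $\sum_i c(\theta_i,\mathbf X_i)$, where $c$ vanishes outside the acceptance region. With a general $c$, rules of this form are optimal up to a factor of three in the budget.

**Proposition 1.** *Let $\mathcal C_1,\mathcal C_2$ be convex classes satisfying Assumption 1, and let $0<\alpha<1/64$. Suppose that a sequential procedure with $N$ calls outputs $j$ with probability at least $1-\alpha$ whenever $P\in\mathcal C_j$. Then there are $\nu$ and $c$ such that the sign of $\sum_{i=1}^{3N}c(\theta_i,\mathbf X_i)$, with $\theta_i$ i.i.d. from $\nu$, has the same guarantee.*

For a convex $\mathcal C$ and a margin $\delta$, take $\mathcal C_1=\{P\in\mathcal C:T(P)\le-\delta\}$ and $\mathcal C_2=\{P\in\mathcal C:T(P)\ge\delta\}$. These sets are convex. Because the thresholds are fixed, Simpson's paradox does not arise, and the proposition follows from classical arguments alone.

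### 2.3 Many Expectations and Competing Structures

An entire posterior is described by many expectations $T_1,\dots,T_k$, such as basis coefficients or cell probabilities. We may also know only that one of several structures holds, for example that one of $M$ sets of summary statistics is sufficient. The next two results determine the value of feedback in this setting.

**Theorem 2.** *Let $\mathcal C$ be a union of $M$ convex classes and satisfy Assumption 1. Let $\delta>0$. Suppose that a sequential procedure with $N$ calls achieves $\max_{r\le k}|\widehat T_r-T_r(P)|\le\delta$ with probability at least $0.9$, for every $P\in\mathcal C$. Then a one-round procedure with at most*

$$C\,kM^2\log(2kM)\,N$$

*calls achieves $\max_{r\le k}|\widehat T_r-T_r(P)|\le4240\,\delta$ with probability at least $0.9$, for every $P\in\mathcal C$. Here $C$ is universal.*

**Theorem 3.** *For all $k,M\ge1$ there are finite spaces $\Theta$ and $\mathcal X$, a union $\mathcal C$ of at most $M$ convex classes, and posterior expectations $T_1,\dots,T_k$ with values in $[-1,1]$, such that:*

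*(a) For each $\delta\in(0,1)$, a sequential procedure with $O(\delta^{-3}\log^2(2k))$ calls has maximum error at most $\delta$ with probability at least $0.9$, for every $P\in\mathcal C$.*

*(b) Every one-round procedure with $1\le n\le kM^2/36$ calls has maximum error at least $1/2$ with probability at least $1/4$, for some $P\in\mathcal C$.*

Taking $\delta$ to be a small constant shows that the factor $kM^2$ in Theorem 2 is sharp up to logarithms. In the construction, $T_1,\dots,T_k$ determine the whole posterior. Thus, on a single convex class, feedback can reduce the cost of the *entire* posterior from order $k$ to order $\log^2k$, although it cannot improve the rate for any one expectation.

## 3 Examples

**Example 1 (Smoothness, shape and symmetry).** Let $\Theta$ and $\mathcal X$ be cubes. Take all likelihoods in a bounded Hölder ball with positive evidence. We may add monotonicity, moment inequalities, invariance under permutations of the data, or a bound on the total variation distance to a known emulator. Each constraint is convex, so Theorem 1 covers every combination of them.

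**Example 2 (Neural network likelihoods).** On cubes, take all likelihoods with positive evidence of the form
$$f(\mathbf x|\theta)=\int\max\{0,\langle v,(\theta,\mathbf x,1)\rangle\}\,\mu(dv),$$
where $\mu$ is a signed measure on the unit sphere with $\|\mu\|\le B$. These are two-layer networks of arbitrary width. The class is convex and uniformly Lipschitz. No sequential neural method therefore has a better worst-case rate on it than Algorithm 1, for any one posterior expectation.

**Example 3 (Many weak statistics).** Let $\theta$ be uniform on $\{-1,1\}$ and let $g(\theta)=\theta$. For $\mathbf x\in\{-1,1\}^d$, let
$$f(\mathbf x|\theta)=2^{-d}(1+\langle\beta_\theta,\mathbf x\rangle),\qquad \|\beta_\theta\|_1\le1/2.$$
The value of $\Delta$ between two such laws lies between $\|\beta-\beta'\|_2^2/3$ and $\|\beta-\beta'\|_2^2$. Also $T=(s_1-s_{-1})/(2+s_1+s_{-1})$, where $s_\theta=\langle\beta_\theta,\mathbf x_o\rangle$. Computing the modulus gives $R_N\asymp\min\{1,\sqrt{d/N}\}$. The signed weights $b=1+\langle\mathbf x,\mathbf x_o\rangle$ and $a=\theta b$ attain this rate. Exact-match ABC needs about $2^d$ calls for a single acceptance.

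**Example 4 (Unknown sufficient statistics).** On finite spaces, let $f(\mathbf x|\theta)=f_0(\mathbf x)\,h(\theta,\mathbf x_S)$, where $f_0$ is known, $h$ is unknown and $S$ is one of $M$ candidate subsets. Each $S$ gives a convex class, so Theorem 2 applies.

## 4 Weighted ABC and Beyond

Some methods do more than choose $\theta$. They rerun one seed at several parameter values, abandon unpromising runs (Prangle, 2016), or compare partial runs before deciding which to continue. The running time then depends on the unknown simulator.

We model a *run* as a random table with finitely many entries, each taking finitely many values. An entry might be the output at one $\theta$ under that run's seed, or the state after one more time step. Which entries may be read next can depend on what has already been read from the same table. A simulator is now the law $P$ of the table, and $A$ and $Z>0$ are affine functions of $P$.

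An *interactive procedure* has access to i.i.d. tables. It makes $N$ reads in total and may move between tables adaptively.

A *protocol* is a deterministic rule that adaptively reads between $1$ and $N$ entries of a single table. An *independent scheme* draws protocols i.i.d. from a fixed distribution and applies each to a fresh table. It starts no new table once $N$ reads have been made, so it uses fewer than $2N$ reads. It returns a clipped ratio $\sum_i a(Y_i)/\sum_i b(Y_i)$, where $Y_i$ records the $i$th protocol and the values it read.

**Theorem 4.** *Let $\mathcal C$ be a convex class of laws of such tables, and let $\delta>0$. Suppose that an interactive procedure with $N$ reads estimates $T(P)$ within $\delta$ with probability at least $0.9$, for every $P\in\mathcal C$. Then some independent scheme estimates $T(P)$ within $C\delta$ with probability at least $0.9$, for every $P\in\mathcal C$. Here $C$ is universal.*

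Adaptation within a run may still be valuable. The theorem says that different runs need to share nothing except the budget.

## 5 Conclusions

For a totally bounded convex class of simulators, one weighted batch is minimax rate-optimal for any single posterior expectation, including the difference between two true losses. In this precise sense, post-processing can replace further rounds of simulation. Feedback becomes useful with many targets or competing structures, and its largest possible saving is $kM^2$ up to logarithms.

The results have three limits. First, they concern the worst case over a class, so a sequential method may do much better on a particular simulator. Second, convexity excludes most parametric families, as well as typical classes that constrain only the posterior and leave the law of the data free. Third, the constants are not optimized, and we do not show that the optimal proposal and weights can be computed efficiently.

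## Appendix A: Proofs

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\mathrm{Aff}(p,q)=\int\sqrt{pq}=1-H^2/2$. We use the following standard facts.

- $H^2\le\Delta\le2H^2$, $\ \Delta\le2$, and $\mathrm{TV}\le(1-\mathrm{Aff}^2)^{1/2}\le1-\mathrm{Aff}^2/2$.
- $H^2$ and $\Delta$ are jointly convex and uniformly continuous in total variation. Each is the supremum of its values on finite partitions, and these values increase under refinement (Liese and Vajda, 2006).
- A continuous convex–concave function on a product of two convex Euclidean sets, one of them compact, satisfies $\inf\sup=\sup\inf$ (Sion, 1958).

Let $\mathbb P$ and $\mathbb Q$ be the laws of the full transcript of a sequential procedure under $P$ and $Q$. The rule for choosing $\theta_t$ is the same under both. Integrating out the calls from last to first gives

$$\mathrm{Aff}(\mathbb P,\mathbb Q)\ \ge\ \big(\inf_\theta \mathrm{Aff}(P_\theta,Q_\theta)\big)^N\ \ge\ 1-N\Delta_\infty(P,Q)/2. \tag{1}$$

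### A.1 Results on designs, weights and tests

A *finite design* is a finitely supported law $\nu$ on $\Theta$ together with a finite partition of $\mathcal X$. One call yields $Y=(\theta,\text{cell of }\mathbf X)$, whose law we denote by $\bar P$. For $\Gamma\in\{\Delta,H^2\}$, the value $\Gamma(\bar P,\bar Q)$ is the $\nu$-average of the partitioned divergences.

We mix finite designs by mixing their laws $\nu$ and taking the common refinement of their partitions. The divergence of a mixture is at least the corresponding average of the divergences.

The three lemmas in this subsection are versions of known duality arguments. Lemma 2 follows Polyanskiy and Wu (2019), and Lemma 3 follows Goldenshluger et al. (2015).

**Lemma 1.** *Let $\Gamma\in\{\Delta,H^2\}$ and let Assumption 1 hold. Let $\mathcal S\subset\mathcal C\times\mathcal C$ be convex, with $\sup_\theta\Gamma(P_\theta,Q_\theta)>t$ on $\mathcal S$. For every $t'<t$, some finite design has $\Gamma(\bar P,\bar Q)\ge t'$ on $\mathcal S$.*

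*Proof.* We may assume that $\mathcal S$ is nonempty. Take a finite net in $\mathcal S$. For each pair in the net, choose a parameter value and a finite partition on which $\Gamma>t$. Call these values $\theta_1,\dots,\theta_m$, and let $\Gamma_l(P,Q)$ be the divergence at $\theta_l$ on the common refinement. If the net is fine enough, uniform continuity gives $\max_l\Gamma_l\ge t'$ on all of $\mathcal S$.

Let $U$ be the set of $u\in\mathbb R^m$ for which some $(P,Q)\in\mathcal S$ has $u_l\ge\Gamma_l(P,Q)$ for all $l$. By joint convexity, $U$ is convex. It is disjoint from $(-\infty,t')^m$. A separating functional has nonnegative coefficients $\nu_l$, which we normalize to sum to one. Then $\sum_l\nu_l\Gamma_l\ge t'$ on $\mathcal S$. ∎

**Lemma 2.** *Fix a finite design, a convex class $\mathcal D$, an affine function $F$ and reals $n,\varepsilon>0$. Suppose that $|F(P)-F(Q)|\le\varepsilon$ whenever $P,Q\in\mathcal D$ and $\Delta(\bar P,\bar Q)\le1/(3n)$. Then some function $a(Y)$ satisfies*

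$$(\mathbb E_Pa-F(P))^2+\mathrm{Var}_P(a)/n\le4\varepsilon^2\qquad\text{for all }P\in\mathcal D .$$

*Proof.* Shrinking a pair toward its midpoint by a factor $s$ multiplies $F(P)-F(Q)$ by $s$ and $\Delta$ by $s^2$. Hence

$$|F(P)-F(Q)|\le\varepsilon\max\{1,(3n\Delta(\bar P,\bar Q))^{1/2}\}. \tag{2}$$

The closure $V$ of $\{(\bar P,F(P)):P\in\mathcal D\}$ is therefore compact and convex, and (2) extends to $V$ by continuity.

Take three points $(p,F_p),(q,F_q),(r,F_r)$ of $V$ and put $\chi^2=\sum_y(p_y-q_y)^2/r_y\in[0,\infty]$. Since $\Delta(\frac{p+r}2,\frac{q+r}2)\le\chi^2/4$, inequality (2) gives
$$|F_p-F_q|\le\max\{2\varepsilon,\ \varepsilon\sqrt{3n}\,\chi\}.$$
Let $\gamma=2/(3n\varepsilon)$ and

$$\Phi=(\mathbb E_pa-F_p)-(\mathbb E_qa-F_q)+\gamma\,\mathrm{Var}_r(a).$$

This function is convex in $a$ and concave on $V^3$. Bound the variance by $\mathbb E_ra^2$ and minimize over each coordinate of $a$. The infimum is $-\infty$ if $\chi=\infty$, and otherwise

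$$\inf_a\Phi\le F_q-F_p-\frac{\chi^2}{4\gamma}\le\max\{2\varepsilon,\ 3n\gamma\varepsilon^2\}=2\varepsilon .$$

By the minimax theorem, some $a$ has $\sup_{V^3}\Phi\le2.5\varepsilon$.

This supremum equals $B+W$, where $B$ is the oscillation of the bias over $V$ and $W=\gamma\sup_V\mathrm{Var}(a)$. Add a constant to $a$ so that the absolute bias is at most $B/2$. The quantity in the lemma is then at most
$$B^2/4+1.5\,\varepsilon W\le1.5\,\varepsilon(B+W)\le4\varepsilon^2. \qquad∎$$

**Lemma 3.** *Fix a finite design and nonempty convex classes $\mathcal B_1,\mathcal B_2$ with $\sup\mathrm{Aff}(\bar P,\bar Q)<\kappa$, the supremum being over $P\in\mathcal B_1$ and $Q\in\mathcal B_2$. There is a function $c(Y)$ such that the sign of $\sum_{i\le n}c(Y_i)$ tests $\mathcal B_1$ against $\mathcal B_2$ with both error probabilities at most $\kappa^n$.*

*Proof.* We have $\inf_c(\mathbb E_pe^{c}+\mathbb E_qe^{-c})=2\,\mathrm{Aff}(p,q)$. Apply the minimax theorem on the closures of the two sets of laws. It gives $c$ with
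$$\sup_{\mathcal B_1}\mathbb Ee^{c}+\sup_{\mathcal B_2}\mathbb Ee^{-c}<2\kappa.$$
Adding a constant to $c$ makes both suprema equal to their geometric mean, which is below $\kappa$. Markov's inequality finishes the proof. ∎

### A.2 Results on ratios

**Lemma 4.** *Let $V$ be a nonempty convex set of vectors $(A,Z,A',Z')$ with $Z,Z'>0$. Write $T=A/Z$, $T'=A'/Z'$ and $\rho=Z'/Z$. Suppose that $|T-T'|\le\delta$ on $V$, where $\delta>0$.*

*(a) If two points of $V$ have $|T_1-T_2|\ge20\delta$, then $\rho_1/\rho_2\le1+10\delta/|T_1-T_2|$.*

*(b) If $T$ is bounded on $V$, there are at most six linear inequalities that hold on $V$ and that imply $|T-T'|\le104\,\delta$ for every vector with $Z,Z'>0$.*

*Proof.* (a) Let $u=\sqrt{\rho_2}/(\sqrt{\rho_1}+\sqrt{\rho_2})$. Mix the two points with weights proportional to $u/Z_1$ and $(1-u)/Z_2$. The mixture lies in $V$ and has

$$T=uT_1+(1-u)T_2,\qquad T'=(1-u)T_1'+uT_2' .$$

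The two weights are exchanged, which is the mechanism of Simpson's paradox. Using $|T-T'|\le\delta$ at all three points, we get
$$y:=|1-2u|\le\frac{2\delta}{|T_1-T_2|}\le0.1.$$
Hence $\rho_1/\rho_2=\big(\frac{1-u}u\big)^2\le\big(\frac{1+y}{1-y}\big)^2\le1+5y$.

(b) Let $D$ be the length of the range of $T$ on $V$. Replacing $(A,A')$ by $(A-t_0Z,A'-t_0Z')$ for a suitable $t_0$, we may assume that $|T|\le D/2$ on $V$.

If $D\le100\delta$, use $|A|\le DZ/2$ and $|A'|\le(D/2+\delta)Z'$. These four linear inequalities imply $|T-T'|\le101\delta$.

If $D>100\delta$, choose two points of $V$ whose values of $T$ differ by at least $2D/3$. Let $\rho_0$ be the value of $\rho$ at the first. Every point of $V$ differs in $T$ by at least $D/3$ from one of the two. By (a), both $\rho/\rho_0$ and $\rho_0/\rho$ are at most
$$(1+30\delta/D)(1+15\delta/D)\le1+50\delta/D.$$

Put $\tilde A=A'/\rho_0$ and $\tilde Z=Z'/\rho_0$. On $V$ we have $\tilde A-A=T'(\tilde Z-Z)+(T'-T)Z$ and $|T'|\le0.51D$. Therefore

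$$|A|\le DZ/2,\qquad|\tilde Z-Z|\le50\,\delta Z/D,\qquad|\tilde A-A|\le27\,\delta Z .$$

Conversely, these six linear inequalities give $\tilde Z\ge Z/2$ and
$$|T'-T|=\frac{|\tilde A-A-T(\tilde Z-Z)|}{\tilde Z}\le2(27+25)\delta. \qquad∎$$

**Lemma 5.** *Let $\mathcal C$ be convex, and let $\mathcal K\subset\mathcal C\times\mathcal C$ be convex. Suppose that, for some $\lambda_0\in(0,1]$, $\mathcal K$ contains $(P,(1-\lambda_0)P+\lambda_0Q)$ for all $P,Q\in\mathcal C$. Suppose also that $|T(P)-T(Q)|\le\delta$ on $\mathcal K$. Then $D\le\delta/\lambda_0$.*

*If $D>40\delta$, shift $g$ so that $|T|\le D/2$. Then $z:=\inf_{\mathcal C}Z>0$, and every $(P,Q)\in\mathcal K$ satisfies*

$$|Z(Q)-Z(P)|\le20\,\delta Z(P)/D,\qquad|A(Q)-A(P)|\le11\,\delta Z(P). \tag{3}$$

*Proof.* Label any two simulators so that $Z(Q)\ge Z(P)$. Then $T((1-\lambda_0)P+\lambda_0Q)$ is an average of $T(P)$ and $T(Q)$ with weight at least $\lambda_0$ on $T(Q)$. This gives $D\le\delta/\lambda_0$.

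Now let $D>40\delta$, which forces $\delta>0$. Apply Lemma 4(a) to the vectors $(A(P),Z(P),A(Q),Z(Q))$ with $(P,Q)\in\mathcal K$. Compare a given pair with a diagonal pair $(R,R)$, which lies in $\mathcal K$ and has $\rho=1$. Since $\sup_R|T(R)-T(P)|\ge D/2>20\delta$, we obtain the first inequality in (3). The second follows from
$$A(Q)-A(P)=T(Q)\,(Z(Q)-Z(P))+(T(Q)-T(P))\,Z(P).$$

Finally, apply the first inequality to $(P,(1-\lambda_0)P+\lambda_0Q)$. It gives $Z(Q)\le(1+1/(2\lambda_0))Z(P)$ for all $P,Q\in\mathcal C$. Thus $z>0$. ∎

The next lemma shows that it is enough to handle the simulators with the smallest evidence.

**Lemma 6.** *Let $\mathcal C$ be convex with $z=\inf_{\mathcal C}Z>0$, and let $\mathcal D=\{P\in\mathcal C:Z(P)\le2z\}$. Fix $P\in\mathcal C$ and put $\lambda=z/Z(P)$. There is $R\in\mathcal D$ with $P'=(1-\lambda)R+\lambda P\in\mathcal D$.*

*Moreover, let $F$ be affine and let $\beta(Q)=\mathbb E_Qa-F(Q)$. If $\beta^2+\mathrm{Var}(a)/n\le r^2$ on $\mathcal D$, then*

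$$\mathrm{Var}_P(a)\le nr^2/\lambda,\qquad\beta(P)^2+\mathrm{Var}_P(a)/n\le4r^2/\lambda^2 .$$

*Proof.* If $P\in\mathcal D$, take $R=P$. Otherwise $\lambda<1/2$, and any $R$ with $Z(R)\le z/(1-\lambda)$ works.

The variance is concave in the law, so $\lambda\mathrm{Var}_P(a)\le\mathrm{Var}_{P'}(a)\le n(r^2-\beta(P')^2)$. The bias is affine, so $\lambda|\beta(P)|\le|\beta(P')|+r$. Therefore
$$\lambda^2\big(\beta(P)^2+\mathrm{Var}_P(a)/n\big)\le(|\beta(P')|+r)^2+r^2-\beta(P')^2\le4r^2. \qquad∎$$

### A.3 Proofs of Theorem 1, Corollary 1 and Proposition 1

*Proof of Theorem 1.* **Lower bound.** If $\Delta_\infty(P,Q)\le1/N$, then $\mathrm{Aff}(\mathbb P,\mathbb Q)\ge1/2$ by (1). Integrate
$$|T(P)-T(Q)|\le|\widehat T-T(P)|+|\widehat T-T(Q)|$$
against $\sqrt{d\mathbb P\,d\mathbb Q}$ and apply Cauchy–Schwarz. The two root mean squared errors sum to at least $|T(P)-T(Q)|/2$. Hence $R_N\ge\omega(1/N)/4$.

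**Reduction to two affine functionals.** Assume that $\delta=\omega(1/N)$ is finite. The set $\mathcal K=\{\Delta_\infty\le1/N\}$ satisfies the hypotheses of Lemma 5 with $\lambda_0=1/(2N)$. If $D\le40\delta$, let $I$ be the midpoint of the range of $T$. The error is then at most $20\delta$.

Otherwise shift $g$ so that $|T|\le D/2$. The shift is undone at the end by adding a multiple of $b$ to $a$ and translating $I$. Let $z$ and $\mathcal D$ be as in Lemma 6, and put

$$\varepsilon_A=22\,\delta z,\qquad\varepsilon_Z=40\,\delta z/D. \tag{4}$$

**The proposal.** For $F\in\{A,Z\}$, the set
$$\mathcal S_F=\{(P,Q)\in\mathcal D^2:F(P)-F(Q)>\varepsilon_F\}$$
is convex. By (3) it is disjoint from $\mathcal K$. Lemma 1 gives a finite design with $\Delta(\bar P,\bar Q)\ge0.9/N$ on $\mathcal S_F$. The equal mixture of these two designs has $\Delta(\bar P,\bar Q)>1/(3N)$ on $\mathcal S_A\cup\mathcal S_Z$.

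**The weights.** Apply Lemma 2 on $\mathcal D$ with $n=N$, once to $A$ and once to $Z$. Call the resulting functions $a$ and $b$. By Lemma 6 with $r=2\varepsilon_F$, for every $P\in\mathcal C$ the $L^2$ errors satisfy

$$\|\widehat A-A(P)\|_2\le88\,\delta Z(P),\qquad\|\widehat Z-Z(P)\|_2\le160\,\delta Z(P)/D. \tag{5}$$

**The ratio.** Take $I=[-D/2,D/2]$, and put $E=|\widehat A-A|+\frac D2|\widehat Z-Z|$. The output $\widehat T$ minimizes $|\widehat A-t\widehat Z|$ over $t\in I$, and $T\in I$. Hence

$$Z\,|\widehat T-T|=|A-\widehat TZ|\le|\widehat A-\widehat T\widehat Z|+E\le|\widehat A-T\widehat Z|+E\le2E. \tag{6}$$

By (5), $\|\widehat T-T\|_2\le2(88+80)\delta=336\,\delta$. ∎

*Proof of Corollary 1.* We have $\delta=\omega(1/N)\le4R_N<D/40$, so (5) applies. ∎

*Proof of Proposition 1.* We may assume that both classes are nonempty. Let
$$\kappa_0=\sup_{P\in\mathcal C_1,\,Q\in\mathcal C_2}\ \inf_\theta\mathrm{Aff}(P_\theta,Q_\theta).$$
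For each pair, $2\alpha\ge1-\mathrm{TV}(\mathbb P,\mathbb Q)\ge\mathrm{Aff}(\mathbb P,\mathbb Q)^2/2$. By (1), $\kappa_0^{2N}\le4\alpha$, and so $\kappa_0^{3N}\le8\alpha^{3/2}<\alpha$.

Choose $\kappa>\kappa_0$ with $\kappa^{3N}\le\alpha$. Lemma 1 with $\Gamma=H^2$ and $\mathcal S=\mathcal C_1\times\mathcal C_2$ gives a finite design with $\sup\mathrm{Aff}(\bar P,\bar Q)<\kappa$. Apply Lemma 3. ∎

### A.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Write $\mathcal C=\bigcup_{i\le M}\mathcal C_i$. If $\Delta_\infty(P,Q)\le1/(2N)$, then (1) gives $\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt7/4<0.8$. The two success events therefore intersect, and

$$|T_r(P)-T_r(Q)|\le2\delta\qquad\text{for all }r. \tag{7}$$

**Estimates within each class.** By (7) and Theorem 1, weighted ABC with $2N$ calls estimates $T_r$ on $\mathcal C_i$ with root mean squared error at most $672\delta$. Its error is thus at most $\eta=1344\delta$ with probability at least $3/4$. Let $\widehat T_{ri}$ be the median of $O(\log 2k)$ independent copies. By Hoeffding's inequality, if $P\in\mathcal C_i$ then, with probability at least $0.95$,
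$$|\widehat T_{ri}-T_r(P)|\le\eta\qquad\text{for all }r.$$

**Designs between classes.** Fix $r$ and $i<j$. We claim that some finite design satisfies

$$\Delta(\bar P,\bar Q)\ge\frac1{14N}\quad\text{whenever }P\in\mathcal C_i,\ Q\in\mathcal C_j,\ |T_r(P)-T_r(Q)|>208\,\delta. \tag{8}$$

Let $\mathcal K$ be the convex set of pairs in $\mathcal C_i\times\mathcal C_j$ with $\Delta_\infty\le1/(2N)$. If it is empty, Lemma 1 gives (8) directly.

Otherwise, note that $T_r$ is bounded on $\mathcal C_i$ by Lemma 5. Apply Lemma 4(b) to the image of $\mathcal K$, with $2\delta$ in place of $\delta$. Each pair in (8) violates one of the resulting inequalities, of which there are at most six. The pairs violating a given inequality form a convex set disjoint from $\mathcal K$. Lemma 1 gives a design with $\Delta\ge3/(7N)$ on that set. The equal mixture of these designs satisfies (8).

For each $(r,i,j)$, make $n=\lceil60N\log(20kM)\rceil$ further independent calls from this design. No design depends on any output, so the whole procedure has one round. It uses $O(kM^2N\log(2kM))$ calls.

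**Selection.** Condition on all the $\widehat T_{ri}$, and define the convex sets
$$\mathcal B_{ri}=\{P\in\mathcal C_i:|T_r(P)-\widehat T_{ri}|\le\eta\}.$$
Discard those that are empty. Whenever two remaining indices have $|\widehat T_{ri}-\widehat T_{rj}|>2\eta+208\delta$, test $\mathcal B_{ri}$ against $\mathcal B_{rj}$. By (8), their affinities are at most $1-1/(56N)$. Lemma 3 gives error probabilities at most $(1-1/(60N))^n\le1/(20kM)$. For each $r$, report $\widehat T_{rj}$ for any remaining $j$ that loses no test, or report $0$ if there is none.

Suppose that $P\in\mathcal C_i$. With probability at least $0.9$, we have $P\in\mathcal B_{ri}$ for all $r$, and $i$ loses no test. Any other unbeaten $j$ was then not tested against $i$. The error is therefore at most $3\eta+208\delta=4240\,\delta$. ∎

*Proof of Theorem 3.* **Construction.** Let $m=\max\{1,\lfloor M/2\rfloor\}$. Take $2m$ labels, half with sign $\sigma(i)=1$ and half with $\sigma(i)=-1$. Below, $i$ and $j$ always have opposite signs. The parameter space carries the uniform prior and consists of:

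- targets $(\sigma,s)\in\{-1,1\}\times\{1,\dots,k\}$;
- one pointer;
- thresholds $r\in\{1,\dots,k\}$;
- the $km^2$ keys $(\{i,j\},s)$.

Let $\zeta=1/(km^2)$. The simulator $P^{ijs}$ behaves as follows.

- At the target $(\sigma(i),s)$, it returns $\mathbf x_o$ with probability $\zeta$.
- At the pointer, it returns the unordered pair $\{i,j\}$.
- At threshold $r$, it returns $\mathbb I(s\le r)$.
- At the key $(\{i,j\},s)$, it returns $i$.

In all other cases it returns a blank. The symbol $\mathbf x_o$ differs from all other outputs.

Let $\mathcal C_i$ be the convex hull of the $P^{ijs}$ over $j$ and $s$. Take $\mathcal C=\bigcup_i\mathcal C_i$ if $M\ge2$, and a single $\mathcal C_i$ if $M=1$. Let $g_r(\sigma,s)=\sigma\,\mathbb I(s=r)$ on targets, and $g_r=0$ elsewhere. For $P\in\mathcal C_i$ we then have $T_r=\sigma(i)\lambda_r$, where $\lambda_r$ is the total mixture weight of the components with $s=r$.

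**(a)** A call at threshold $r$ is Bernoulli with mean $\lambda_1+\dots+\lambda_r$. Use $O(\delta^{-2}\log 2k)$ calls at each threshold visited. With probability at least $0.95$, all the resulting estimates are within $\delta/8$ of their means. Interval masses are then known within $\delta/4$.

Starting from $\{1,\dots,k\}$, bisect every interval of two or more points whose estimated mass exceeds $\delta/2$. Such an interval has true mass above $\delta/4$, so there are at most $4/\delta$ of them per level. Stop if this number is exceeded. Keep the estimates of the singletons whose estimated mass exceeds $\delta/2$, and set the others to zero. All the $\lambda_r$ are now known within $\delta$.

If some singleton $s$ is kept, we also need $\sigma(i)$. Call the pointer $O(1/\delta)$ times. Two distinct answers reveal $i$ as their common element. If only one pair appears, call the key for that pair and $s$, again $O(1/\delta)$ times.

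If no pair has weight above $1-\delta/8$, two distinct pairs appear with high probability. Otherwise the dominant pair appears with high probability, and its key returns $i$ with probability at least $\delta/4-\delta/8$ per call. With suitable constants, this step fails with probability at most $0.05$.

**(b)** We have $n\le km^2/4$, so $n\zeta\le1/4$.

If $M\ge2$, some key $(\{i,j\},s)$ is called with probability at most $1/4$. The simulators $P^{ijs}$ and $P^{jis}$ agree everywhere except at that key and at the targets. Their transcripts are therefore within total variation $1/4+n\zeta\le1/2$, while their values of $T_s$ differ by $2$.

If $M=1$, then $k\ge36$. Away from the targets, $P^{ijs}$ and $P^{i,j,s+1}$ differ only at threshold $s$ and at two keys. Each parameter value belongs to at most two such triples. Some triple is therefore visited with probability at most $2n/(k-1)\le1/4$. The transcripts are again within total variation $1/2$, while the values of $T_s$ differ by $1$.

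In both cases, one of the two simulators gives error at least $1/2$ with probability at least $1/4$. ∎

### A.5 Proof of Theorem 4

Related reductions to a single run appear in Lee and Valiant (2021), and a related minimax argument for information per unit cost in Ben-David and Blais (2020).

There are finitely many protocols $e$. Let $P_e$ be the law of the values read by $e$, and let $c_e(P)\in[1,N]$ be its expected number of reads. Both are affine in $P$. Define the convex set

$$\mathcal K=\{(P,Q)\in\mathcal C^2:\ \mathrm{KL}(P_e\|Q_e)\le c_e(P)/N\ \text{ for all }e\}.$$

**Pairs in $\mathcal K$ cannot be distinguished.** Expand $\mathrm{KL}(\mathbb P\|\mathbb Q)$ for the interactive procedure by the chain rule. The tables are independent, so the conditional law of each value read depends only on the earlier reads from the same table.

Fix a table $i$, and condition on all other tables and on the private randomness. The procedure then either ignores table $i$ or acts on it as some protocol $e$. The chain-rule terms for table $i$ sum, in conditional expectation, to $\mathrm{KL}(P_e\|Q_e)\le c_e(P)/N$. Summing over tables gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le1$.

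By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb Q)<0.8$. Hence $|T(P)-T(Q)|\le2\delta$ on $\mathcal K$.

With $\lambda_0=1/(2N)$ we have $\mathrm{KL}(P_e\|(1-\lambda_0)P_e+\lambda_0Q_e)\le-\log(1-\lambda_0)\le1/N$. So Lemma 5 applies with $2\delta$ in place of $\delta$. If $D\le80\delta$, a constant estimate suffices. Otherwise center $T$, and define $z$, $\mathcal D$, $\varepsilon_A$ and $\varepsilon_Z$ as for (4), with $2\delta$ in place of $\delta$.

**One law on protocols.** Fix $F\in\{A,Z\}$, and take $P,Q,R\in\mathcal D$ with $F(P)-F(Q)>4\varepsilon_F$. By (3), the pair
$$P'=\frac{P+R}2,\qquad Q'=\frac{P+Q+2R}4$$
is not in $\mathcal K$. For some $e$, therefore,

$$\frac{c_e(R)}{2N}\le\frac{c_e(P')}N<\mathrm{KL}(P'_e\|Q'_e)\le\chi^2(P'_e\|Q'_e)\le\tfrac14\Delta(P_e,Q_e).$$

These triples form a convex set, on which each function $\Delta(P_e,Q_e)-2c_e(R)/N$ is convex. The separation argument of Lemma 1 gives a law $\nu_F$ on protocols under which the average of these functions is nonnegative for every such triple. If there are no such triples, take any $\nu_F$.

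Let $c_F=\sup_{R\in\mathcal D}\sum_e\nu_F(e)c_e(R)$, and set

$$n=\frac N{c_A}+\frac N{c_Z},\qquad\nu=\frac Nn\Big(\frac{\nu_A}{c_A}+\frac{\nu_Z}{c_Z}\Big).$$

Under $\nu$, the expected cost of a run is at most $2N/n$ on $\mathcal D$. The laws of its record $Y$ satisfy $\Delta(\bar P,\bar Q)\ge2/n$ whenever $P,Q\in\mathcal D$ and $|F(P)-F(Q)|>4\varepsilon_F$.

The proof of Lemma 2 uses only that $Y$ takes finitely many values and that $\bar P$ is affine in $P$. It gives weights $a_F$ with $\text{bias}^2+\text{variance}/n\le r_F^2$ on $\mathcal D$, where $r_F=8\varepsilon_F$. We take $a=a_A$ and $b=a_Z$.

**Stopping at the budget.** Fix $P\in\mathcal C$ and put $\lambda=z/Z(P)$. By Lemma 6, the bias of $a_F$ is at most $2r_F/\lambda$ and its variance is at most $nr_F^2/\lambda$. The mixture in Lemma 6 also shows that a run has expected cost at most $2N/(n\lambda)$.

Let $\tau$ be the number of runs made, and let $m=\lfloor n\lambda/40\rfloor$. If $\tau\le m$, then the first $m$ runs cost at least $N$. Markov's inequality gives $\mathbb P(\tau\le m)\le1/20$.

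Sample means form a reverse martingale, and $m+1>n\lambda/40$. By Doob's $L^2$ inequality,

$$\Big\|\sup_{j>m}\Big|\frac1j\sum_{i\le j}a_F(Y_i)-F(P)\Big|\Big\|_2\le\frac{2r_F}\lambda+2\Big(\frac{nr_F^2}{\lambda(m+1)}\Big)^{1/2}\le\frac{15\,r_F\,Z(P)}z .$$

Let $\widehat A$ and $\widehat Z$ be the averages over the $\tau$ runs. On the event $\tau>m$, the quantity $E$ in (6) is thus dominated by a variable whose $L^2$ norm is at most a universal multiple of $\delta Z(P)$. Markov's inequality and (6) give $|\widehat T-T(P)|\le C\delta$ with probability at least $0.9$. ∎
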